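# Sample Complexity and Optimal Protocols for Single-Index Models under Local Privacy and Communication Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of a Gaussian single-index model in $d$ dimensions when each sample belongs to a different user, who releases either $b$ bits or an $\varepsilon$-locally private message. For every link of generative exponent $k\ge2$, we show that the number of users needed by sequentially interactive protocols is, up to logarithmic factors,
$$\min\left\{\frac{d^{k/2+1}}{b},\ \frac{d^k}{b^{k-1}}\right\},$$
where $b=\min\{\varepsilon,\varepsilon^2\}$ in the private case. The lower bound places no restriction on computation and requires no smoothness or noise in the link. It is proved by replacing the protocol with a surrogate experiment whose Fisher information is small at every parameter, and then showing that the two experiments can be coupled. For polylogarithmic $b$, the same rate holds for fully interactive blackboard protocols.

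## 1 Introduction

In federated and private data analysis, the statistician sees only a short or randomized report of each sample. The price of this restriction is well understood for means, product distributions and linear models. Reports of $b$ bits multiply the sample size by about $d/b$, and $\varepsilon$-local privacy behaves like $b=\min\{\varepsilon,\varepsilon^2\}$. These rates come from bounding the information in one report uniformly over the parameter.

Much less is known for feature learning. There, the value of a report depends on what the server has already learned, because a user who is told a good direction can say far more than one who is not. A uniform bound misses this effect.

We study the basic model of feature learning. A *link* is a joint law of $(Z,Y)\in\mathbb R^2$ with $Z\sim N(0,1)$. For an unknown $\theta\in\mathbb S^{d-1}$, a sample from $P_\theta$ consists of $x\sim N(0,I_d)$ and a label $y$ drawn from the law of $Y$ given $Z=\langle\theta,x\rangle$. The link is known and does not depend on $d$. Let $h_\ell$ be the orthonormal Hermite polynomials, and put $\zeta_\ell(y)=\mathbb E[h_\ell(Z)\mid Y=y]$. The *generative exponent* [DPLB24] is
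$$k=\min\{\ell\ge1:\zeta_\ell\neq0\}.$$
It is finite unless $Y$ is independent of $Z$.

**Definition 1 (Protocols).** Users $1,\dots,n$ hold independent samples from $P_\theta$ and speak once, in order. Each sends the output of a channel $Q(\cdot\mid x,y)$ with a finite alphabet. The channel may depend on public randomness and on all earlier messages. We consider two constraints.

- *Communication:* the alphabet has at most $2^b$ symbols, for an integer $1\le b\le d$.
- *Privacy:* $Q(m\mid x,y)\le e^\varepsilon Q(m\mid x',y')$ for all arguments, where $1/d\le\varepsilon\le d$. In this case we set $b=\min\{\varepsilon,\varepsilon^2\}$.

In both cases we call $b$ the *budget*, and we write $b_\star=\max\{b,\sqrt d\}$.

**Definition 2 (Burn-in cost).** The burn-in cost $n^\star$ is the least $n$ for which some protocol outputs a unit vector $\hat\theta$ satisfying $|\langle\hat\theta,\theta\rangle|\ge1/2$ with probability at least $2/3$, for every $\theta$.

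For example, $Y=Z^2e^{-Z^2}$ has $k=4$, and without constraints it can be learned from $O(d)$ samples [DPLB24]. The usual rule predicts that $d^2/b$ users suffice. We show that the answer is $d^3/b$ for $b\le\sqrt d$ and $d^4/b^3$ for $b\ge\sqrt d$.

Our contributions are the following.

- We determine $n^\star$ up to logarithmic factors, for every link and every budget.
- We bound the correlation that any protocol can reach with fewer than $n^\star$ users.
- We show that interaction saves a factor of at least about $d/b_\star$. We also show that revisiting users saves at most logarithmic factors when each user writes polylogarithmically many bits.

**Notation.** We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_q$ for $L^q$ norms, and $\pi$ for the uniform law on $\mathbb S^{d-1}$. Under the null law $P_0$, the variables $x$ and $y$ are independent and have the same marginals as under $P_\theta$. Constants $c,C>0$ depend only on $k$, and $d$ is sufficiently large. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide logarithmic factors and constants depending on the link.

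### 1.1 Bounds on the burn-in cost

**Theorem 1.** *For every link with generative exponent $k$, and under either constraint, $n^\star=\widetilde\Theta(n_k)$. Here $n_1=d^2/b$, and*
$$n_k=\frac{d^k}{b\,b_\star^{k-2}}=\min\left\{\frac{d^{k/2+1}}b,\ \frac{d^k}{b^{k-1}}\right\}\qquad(k\ge2).$$

In particular, for $k\ge2$ and $\varepsilon\le1$, locally private learning takes $\widetilde\Theta(d^{k/2+1}/\varepsilon^2)$ users. The generative exponent was introduced to describe a conjectured computational barrier. Under local constraints it is an unconditional statistical barrier.

For $k\ge3$ the rate has an elbow at $b=\sqrt d$. Below the elbow only the total budget $nb$ matters. Above it, a few long messages are worth more than many short ones.

### 1.2 Learning trajectory

Theorem 1 follows from two finer results.

**Theorem 2 (Lower bound).** *Let $\sqrt{b_\star/d}\le\rho\le c/\log^4d$, and set*
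$$n_0=\frac{c\,d^2\rho^{4-2k}}{b\log^{8k}d}.$$
*If $\theta\sim\pi$, then every protocol with $n\le n_0$ users satisfies, with probability at least $9/10$,*
$$\langle\hat\theta,\theta\rangle^2\le\frac{100}d+\frac n{n_0}\,\rho^2 .$$

**Theorem 3 (Upper bound).** *For every $\alpha\in(0,1/2]$, there is a protocol with $\widetilde O\big(n_k+d^2/(b\alpha^2)\big)$ users that achieves $\min_\pm|\hat\theta\pm\theta|\le\alpha$ with probability at least $9/10$, for every $\theta$.*

Take $k\ge2$ and $\rho^2=b_\star/d$. The squared correlation then grows at most linearly in $n$ until it reaches about $b_\star/d$. A further polylogarithmic factor in $n$ raises it to a constant. From then on, the number of additional users needed for accuracy $\alpha$ has no polynomial dependence on $k$.

### 1.3 Related work

**Estimation under local constraints.** General lower bound methods appear in [BGM+16, DJW18, DR19, BHÖ20, ACST23]. For regular $d$-dimensional models they give bounds of order $d^2/b$, which by Theorem 1 is loose when $k\ge3$.

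The closest work is that of Dudeja and Hsu [DH24]. They use communication complexity to prove resource lower bounds of order $d^{\lceil(k+1)/2\rceil}$ for tensor PCA, non-Gaussian component analysis and certain binary generalized linear models. For the last two problems, their signal-to-noise ratio must be small as a function of $d$. Their machines may hold many samples, which we do not allow. With one sample per user, we treat every fixed link, gain a factor $\sqrt d$ for odd $k$, and locate the budget at which the product $nb$ ceases to govern the problem.

**Single-index models.** Damian, Pillaud-Vivien, Lee and Bruna [DPLB24] prove a statistical query (SQ) lower bound of order $d^{k/2}$. They note that it measures detection, and leave open whether SQ estimation needs $d^{k/2+1}$. Joshi et al. [JKMS25] refine the picture using spherical harmonics.

Local privacy is polynomially equivalent to the SQ model [KLN+11], and SQ bounds transfer to one-bit samples [FGR+17]. A bound on the required SQ tolerance cannot give Theorem 1, however. For odd $k$, our own protocol only needs tolerance about $d^{-(k+1)/4}$. Recent streaming lower bounds [GHPS26, MST26] limit the learner's memory, whereas our server keeps the whole transcript.

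**Techniques.** Simchowitz, El Alaoui and Recht [SER18] and Rajaraman, Han, Jiao and Ramchandran [RHJR23] bound the information gained by an adaptive query in terms of the current correlation, on a truncated event. We use this principle, and we take the term "burn-in" from the latter. Their recursions use the size of a likelihood ratio, while we need its gradient. The passage from Fisher information to mutual information by a log-Sobolev inequality is known [ALPC19]. Our protocol combines partial traces [HSSS16, DPLB24] with the gradual accumulation of correlated directions used in [LH21, RHJR23].

## 2 Minimax lower bounds

### 2.1 Information-theoretic insights

We begin with a heuristic. A server holding $K$ nats about $\theta$ can reach correlation $\rho\approx\sqrt{K/d}$. For $K\ge b_\star$, we will see that the next message then has Fisher information about $b\rho^{2k-2}$. This is worth $b\rho^{2k-2}/d$ nats, so collecting the first $b_\star$ nats should take $n_k$ users.

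The difficulty is that the bound on the Fisher information fails on a small set of parameters, and this set depends on the history. A bound on mutual information does not make the set unlikely enough to ignore. We therefore alter the experiment so that the bound holds everywhere. Fano's inequality, applied once to the altered experiment, then shows that the alteration is rarely noticed.

The standard facts (F1)–(F3) used below are stated in Appendix A.

### 2.2 Surrogate experiments

Consider a sequential experiment with at most $T$ rounds and finite alphabets. Let $P_\theta(\cdot\mid\omega)$ be the law of the next message after the history $\omega$.

**Lemma 1.** *Let $\theta\sim\pi$ and $T\le e^K/3$. Suppose that every history $\omega$ has a set $E_\omega$ with $\pi(E_\omega)\le3e^{-2K}$, and surrogate laws $\tilde P_\theta(\cdot\mid\omega)$, such that:*

1. *each $\tilde P_\theta(m\mid\omega)$ is either identically zero, or positive and Lipschitz in $\theta$;*
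2. *$\sum_m|\nabla_\theta\tilde P_\theta(m\mid\omega)|^2/\tilde P_\theta(m\mid\omega)\le J$ for almost every $\theta$;*
3. *$\mathrm{TV}\big(P_\theta(\cdot\mid\omega),\tilde P_\theta(\cdot\mid\omega)\big)\le\delta$ for $\theta\notin E_\omega$.*

*Then the surrogate transcript $\tilde\Pi$ satisfies $I(\theta;\tilde\Pi)\le TJ/d$. Moreover, it can be coupled with the true transcript so that, except with probability*
$$T\delta+\frac{TJ/d+1}K,$$
*the two transcripts coincide and $\theta$ lies in none of the sets $E_\omega$ met along them.*

*Proof.* Apply the log-Sobolev inequality (F2) to the probability of each transcript $\Pi$:
$$I(\theta;\tilde\Pi)=\sum_\Pi\mathrm{Ent}_\pi\big(\tilde P_\theta(\Pi)\big)\le\frac1d\,\mathbb E\big|\nabla\log\tilde P_\theta(\tilde\Pi)\big|^2 .$$
Given $\theta$, the scores of successive messages are martingale differences. Hence the right side is at most $TJ/d$.

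For a fixed transcript, the union of the sets $E_\omega$ over its prefixes has measure at most $e^{-K}$. By (F3), the surrogate run meets a set containing $\theta$ with probability at most $(TJ/d+1)/K$.

Now couple the two runs maximally in each round. While they agree and $\theta\notin E_\omega$, the next messages differ with probability at most $\delta$. A union bound over rounds finishes the proof. ∎

### 2.3 The likelihood ratio of one message

Fix a channel $Q$ with budget $b$. Let $p$ be the law of its output $M$ under $P_0$, and let $L_m(\theta)=P_\theta(M=m)/p(m)$. We discard messages with $p(m)=0$, since they have probability zero for almost every $\theta$ (Appendix B.2). In this subsection, expectations and norms are taken under $P_0$.

**Lemma 2.** *Let $q\ge2$, $K=d\rho^2\ge b_\star$ and $q^4\rho\le c$. There are polynomials $\Delta_m$ and a closed set $G$ with $\pi(G)\ge1/2$ such that:*

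1. *At every $\theta$ within distance $4\rho$ of $G$,*
$$\|\Delta_M(\theta)\|_q\le C\min\{1,\sqrt b\}\,q^{4k}\rho^k,\qquad\|\nabla\Delta_M(\theta)\|_q\le C\sqrt b\,q^{4k}\rho^{k-1}.$$
2. *Outside a set of $\pi$-measure at most $e^{-2K}$, we have $\|L_M(\theta)-1-\Delta_M(\theta)\|_2\le e^{-K}$.*

The proof needs two definitions. A channel has *leakage at most $a$* if there are numbers $c_m$ with $Q(m\mid\cdot)\le c_m$ and $\sum_mc_m\le e^a$. This property is preserved when part of the input is fixed or averaged out. The *Wick powers* $W_\ell$ are defined by
$$e^{t\langle u,x\rangle-t^2|u|^2/2}=\sum_{\ell\ge0}\frac{t^\ell}{\sqrt{\ell!}}\,W_\ell(u,x).$$
Thus $W_\ell(u,x)=h_\ell(\langle u,x\rangle)$ for unit $u$. We may write $W_\ell(u,x)=\langle u^{\otimes\ell},\mathbf H_\ell(x)\rangle$ for a symmetric tensor $\mathbf H_\ell$. Every tensor $A$ satisfies $\mathbb E\langle A,\mathbf H_\ell(x)\rangle^2\le|A|^2$.

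The next lemma handles a direction that is independent of the channel. It is proved in Appendix B.1.

**Lemma 3.** *Let $M$ be obtained from $x\sim N(0,I_d)$ through a channel of leakage at most $a$, and let $\theta_0\sim\pi$ be independent of both. For $1\le i\le d$ and $q\ge2$,*
$$\big\|\mathbb E[W_i(\theta_0,x)\mid M,\theta_0]\big\|_q\le\left(Cq^2\,\frac{a+\sqrt{id}}d\right)^{i/2}.$$

*Proof of Lemma 2.*

**Step 1: reduction to $b\ge1$.** If $b\ge1$, the channel has leakage at most $b$. Take $c_m=1$ under the communication constraint, and $c_m=e^\varepsilon p(m)$ under the privacy constraint.

If $\varepsilon<1$, put $\kappa=e^\varepsilon-1\le2\sqrt b$ and $Q'=p+(Q-p)/\kappa$. Then $0\le Q'\le2p$, so $Q'$ is a channel with null law $p$ and leakage at most $1$. Its likelihood ratio $L'$ satisfies $L-1=\kappa(L'-1)$. It therefore suffices to treat channels of leakage at most $b$, where $1\le b\le K$, and to prove part 2 with $e^{-K}/2$ in place of $e^{-K}$.

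**Step 2: expansion.** Define
$$D_\ell(u)=\mathbb E[\zeta_\ell(y)W_\ell(u,x)\mid M],\qquad\Delta_M=\sum_{\ell=k}^{\lceil K\rceil}D_\ell .$$
In Appendix B.2 we show that $L_M=1+\sum_{\ell\ge k}D_\ell$ in $L^2(\pi\otimes p)$, and that
$$\sum_{\ell>\lceil K\rceil}\|D_\ell\|_{L^2(\pi\otimes p)}\le\tfrac12e^{-2K}.\tag{1}$$
Part 2 follows from Markov's inequality.

**Step 3: splitting the sample.** Write $x=(x_1+x_2+x_3)/\sqrt3$ with independent standard Gaussian vectors $x_j$. Shifting each $x_j$ by $\sqrt3\,tu_j$ shifts $x$ by $t(u_1+u_2+u_3)$. So the likelihood ratio of the second shift is the conditional expectation, given $x$, of that of the first. Comparing powers of $t$ gives
$$W_\ell(u_1+u_2+u_3,x)=3^{\ell/2}\!\!\sum_{i+j+l=\ell}\!\sqrt{\frac{\ell!}{i!\,j!\,l!}}\;\mathbb E\big[W_i(u_1,x_1)W_j(u_2,x_2)W_l(u_3,x_3)\,\big|\,x\big].$$
Set
$$V_i(\theta_0)=\mathbb E[W_i(\theta_0,x_1)\mid M,y,x_2,x_3],\qquad F_{ij}=\zeta_\ell(y)\,V_i(\theta_0)\,W_j(v,x_2).$$
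Take $u_1=\theta_0$ and $u_2=v$. Evaluating the identity and its gradient in $u_3$ at $u_3=0$, we obtain
$$|D_\ell(\theta_0+v)|\le C^\ell\!\sum_{i+j=\ell}\!\big|\mathbb E[F_{ij}\mid M]\big|,\qquad|\nabla D_\ell(\theta_0+v)|\le C^\ell\!\!\sum_{i+j=\ell-1}\!\!\big|\mathbb E[F_{ij}\,x_3\mid M]\big|.\tag{2}$$
The purpose of the split is that $V_i$ does not depend on $v$. The bounds below therefore hold for all small $v$ at once.

**Step 4: the set $G$.** Let $\rho_\ell^2=\rho^2+\sqrt{\ell/d}$. Given $(y,x_2,x_3)$, the message is obtained from $x_1$ through a channel of leakage at most $b$. Lemma 3 thus gives
$$\mathbb E_{\theta_0\sim\pi}\|V_i(\theta_0)\|_{6q}^{6q}\le(C_1q\rho_i)^{6qi}.$$
Let $G$ be the set of $\theta_0$ such that $\|V_i(\theta_0)\|_{6q}\le(2C_1q\rho_i)^i$ for all $1\le i\le\lceil K\rceil$. By Markov's inequality, $\pi(G)\ge1-\sum_{i\ge1}2^{-6qi}\ge1/2$.

Fix $\theta_0\in G$ and $|v|\le4\rho$. Jensen's inequality and (F1) give $\|\zeta_\ell\|_{6q}\le(6q)^{\ell/2}$ and $\|W_j(v,x_2)\|_{6q}\le(6q)^{j/2}(4\rho)^j$. By Hölder's inequality, for $i+j\le\ell$,
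$$\|F_{ij}\|_{2q}\le(Cq^{3/2})^\ell\rho_\ell^{\,i+j}.\tag{3}$$

**Step 5: the free coordinate of the gradient.** Let $\Gamma(m)$ be the operator norm of $\mathbb E[x_3x_3^\top\mid M=m]$. Given $M=m$, the density of $x_3$ relative to the Gaussian law is at most $c_m/p(m)$. Jensen's inequality, applied to $e^{\langle u,x_3\rangle^2/4}$ for unit $u$, gives
$$\Gamma(m)\le4\log\big(\sqrt2\,c_m/p(m)\big).$$
Since $\mathbb E[c_M/p(M)]\le e^b$, it follows that $\|\Gamma(M)\|_q\le C(b+q)$. By conditional Cauchy–Schwarz and then Hölder,
$$\big\|\mathbb E[F_{ij}x_3\mid M]\big\|_q\le\|F_{ij}\|_{2q}\,\|\Gamma(M)\|_q^{1/2}.$$
Together with (2) and (3), this yields
$$\|D_\ell(\theta_0+v)\|_q\le(Cq^2)^\ell\rho_\ell^{\,\ell},\qquad\|\nabla D_\ell(\theta_0+v)\|_q\le\sqrt b\,(Cq^2)^\ell\rho_\ell^{\,\ell-1}.$$

**Step 6: summation.** For $k\le\ell\le2k$ we have $\rho_\ell\le C\rho$, because $\rho^2\ge d^{-1/2}$. These terms satisfy the bounds of part 1.

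For $2k<\ell\le\lceil K\rceil$ we have $\rho_\ell\le\sqrt{3\rho}$, and $Cq^2\sqrt{3\rho}\le1/2$ by assumption. The two geometric series are at most $Cq^{4k}\rho^k$ and $C\sqrt b\,q^{4k+2}\rho^k$, respectively. Since $q^2\rho\le1$, part 1 follows. ∎

### 2.4 Proof of the lower bounds

*Proof of Theorem 2.* Since $\theta$ has a fixed prior, we may fix the public randomness and assume that $\hat\theta$ is a function of the transcript. Take $q=(k+5)\log d$ and $K=d\rho^2$. Note that $n_0\le d^{k+4}$.

For a history $\omega$, apply Lemma 2 to the next channel. Let $[\,\cdot\,]$ denote clipping to $[-\frac12,\frac12]$, and define
$$\chi(\theta)=\min\Big\{1,\Big(4-\frac{\mathrm{dist}(\theta,G)}\rho\Big)_+\Big\},\qquad f_m(\theta)=1+\chi(\theta)\,[\Delta_m(\theta)].\tag{4}$$
The surrogate law is $\tilde P_\theta(m\mid\omega)\propto p(m)f_m(\theta)$.

Its score is the centered version of $\nabla\log f_m$. Since $f_m\ge1/2$, its Fisher information is at most $4\|\nabla f_M\|_2^2$. The cutoff $\chi$ is $1/\rho$-Lipschitz and vanishes beyond distance $4\rho$ from $G$. So part 1 of Lemma 2 gives, almost everywhere,
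$$4\|\nabla f_M\|_2^2\le J:=C\,b\,q^{8k}\rho^{2k-2}.\tag{5}$$

Let $E_\omega$ be the union of $\{\theta:\mathrm{dist}(\theta,G)>3\rho\}$ and the exceptional set in part 2. By (F2), $\pi(E_\omega)\le3e^{-2K}$. Outside $E_\omega$ we have $\chi=1$ and $\|\Delta_M\|_q\le1/(2e)$, so
$$\mathrm{TV}\le\|L_M-f_M\|_1\le e^{-K}+(2\|\Delta_M\|_q)^q\le2e^{-q}=:\delta .$$

Choose the constant in $n_0$ so that $n_0J/d\le K/100$. By Lemma 1, the true and surrogate transcripts agree except with probability $2/d+1/100+1/K\le1/20$. The lemma also gives $I(\theta;\tilde\Pi)\le(n/n_0)K/100$.

Finally, for fixed $\hat\theta$, the set where $\langle\hat\theta,\theta\rangle^2>100/d+(n/n_0)\rho^2$ has measure at most $\exp(-49-(n/n_0)K/2)$. By (F3), this event has probability at most $1/49$ in the surrogate experiment. Since $1/20+1/49<1/10$, the theorem follows. ∎

*Proof of the lower bound in Theorem 1.* Suppose first that $b_\star\le c^2d/\log^8d$. Apply Theorem 2 with $\rho^2=b_\star/d$ if $k\ge2$, and with $\rho=c/\log^4d$ if $k=1$.

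Otherwise $n_k=\widetilde O(d)$, and it suffices to show that every learner needs $n\ge d/7$. Reveal all the covariates and their inner products with $\theta$. The component of $\theta$ orthogonal to the covariates still has a uniform direction, so $\mathbb E\langle\hat\theta,\theta\rangle^2\le n/d+1/(d-n)$. Success requires this expectation to be at least $1/6$. ∎

## 3 Algorithm design

This section proves Theorem 3, which contains the upper bound in Theorem 1.

The server first announces a Haar-random orthonormal basis. We work in this basis and write $\theta_{\le r}$ for the projection of $\theta$ on the first $r$ coordinates. With probability at least $0.95$,
$$|\theta_{\le r}|^2\ge\frac{cr}d\ \ \text{for all }r,\qquad\max_i\theta_i^2\le\frac{C\log d}d.\tag{6}$$
To see this, represent $\theta$ as a normalized Gaussian vector, and use Gaussian tails and $\mathbb P(\chi_r^2\le tr)\le(et)^{r/2}$. We condition on (6).

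Call a unit vector $u$ *$r$-good* if $|\langle u,\theta\rangle|\ge|\theta_{\le r}|/2$. The protocol finds an $r$-good vector with $r\approx b_\star$, and then doubles $r$ until $r=d$.

### 3.1 One-bit reports

Let $\mathcal T=\mathrm{sign}(\zeta_k)$ and $\beta=\mathbb E|\zeta_k(Y)|>0$. Under $P_\theta$, the conditional mean of $\mathbf H_k(x)$ given $(\langle\theta,x\rangle,y)$ is $h_k(\langle\theta,x\rangle)\theta^{\otimes k}$. Hence
$$\mathbb E_\theta[\mathcal T(y)\mathbf H_k(x)]=\beta\,\theta^{\otimes k}.\tag{7}$$

By (F1), every statistic $S$ used below satisfies $\|S\|_q\le q^{k/2}$ for all $q\ge2$. Put
$$\Lambda=e\big(10k\log(d/\alpha)\big)^{k/2},\qquad\eta=\tfrac13\min\{1,\sqrt b\},\qquad b_0=\max\{1,\lfloor b\rfloor\}.$$
To *report* $S$, a user clips it to a value $\bar S\in[-\Lambda,\Lambda]$ and sends a random sign with mean $\eta\bar S/\Lambda$. The server multiplies this sign by $\Lambda/\eta$.

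Each report is one bit. Under the privacy constraint it is $\min\{1,\varepsilon\}$-private, since $(1+\eta)/(1-\eta)\le e^{3\eta}$. A user may therefore send $b_0$ independently randomized reports under either constraint. Note that $b_0\eta^2\ge b/18$.

Clipping occurs with probability at most $(\alpha/d)^{10k}$. By Hölder's inequality, it changes the mean of a product of at most $k+1$ reports by at most $C(\alpha/d)^{5k}$. This bias is negligible in both lemmas below.

### 3.2 Two subroutines

The first subroutine turns a correlated tensor into a good vector.

**Lemma 4 (Refine).** *Suppose the server knows a tensor $U$ of order $k-1$ with $|U|\le1$ and $|\langle U,\theta^{\otimes(k-1)}\rangle|\ge s$, where $s\ge cd^{-k/2}$ is known. For $r\le d$ and $\gamma\in[\alpha,1/2]$, using*
$$\widetilde O\left(\frac{d\max\{r,b\}}{b\,s^2\gamma^2}\right)$$
*users, it can find a unit vector within distance $\gamma$ of $\pm\theta_{\le r}/|\theta_{\le r}|$, except with probability $1/(100\log d)$. Such a vector is $r$-good.*

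*Proof.* For each $i\le r$, collect reports of $\mathcal T(y)\langle U\otimes e_i,\mathbf H_k(x)\rangle$ from $N$ different users. This takes $N\lceil r/b_0\rceil$ users in total.

By (7), the vector of averages estimates $v=\beta\langle U,\theta^{\otimes(k-1)}\rangle\theta_{\le r}$. Its total variance is at most $r\Lambda^2/(\eta^2N)$, while $|v|^2\ge c\beta^2s^2r/d$. By Markov's inequality, $N=\widetilde O(d/(\eta^2s^2\gamma^2))$ makes the error at most $\gamma|v|/2$ with the stated probability. Output the normalized estimate. ∎

The second subroutine exploits long messages. From $r$ reported coordinates of one sample, the server can form about $r^j$ products of order $j$. This is what causes the elbow in Theorem 1.

**Lemma 5 (Search).** *Let $b\ge\log^2d$ and $r=b_0-1$. Suppose that $j=k$, or that $j=2$, $k$ is even and $b\le\sqrt d$. Using*
$$\widetilde O\big(r\,(d/r)^j\,d^{(k-j)/2}\big)$$
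*users, the server can find an $r$-good vector with probability at least $0.99$.*

*Proof.* Let $P$ be the projection on the last $d-r$ coordinates. Each user reports the first $r$ coordinates of $x$, together with
$$S=d^{-(k-j)/4}\,\mathcal T(y)\,\big\langle P^{\otimes(k-j)/2},\mathbf H_{k-j}(x)\big\rangle .$$
When $j=k$, this is just $\mathcal T(y)$. Denote the rescaled reports by $\tilde x_1,\dots,\tilde x_r,\tilde S$. For a unit vector $u\in\mathbb R^r$, let
$$F_u=\tilde S\sum_{i_1,\dots,i_j\text{ distinct}}\ \prod_{l=1}^ju_{i_l}\tilde x_{i_l}.$$
The $\tilde x_i$ are independent symmetric variables of size $3\Lambda$, and $|\tilde S|=3\Lambda$. Hence $\mathbb EF_u^2\le j!\,(3\Lambda)^{2j+2}$.

Products of Hermite polynomials in disjoint variables are again Hermite polynomials. So, up to the clipping bias, (7) gives
$$\mathbb E_\theta F_u=A\sum_{i_1,\dots,i_j\text{ distinct}}\ \prod_{l=1}^ju_{i_l}\theta_{i_l},\qquad A=\sqrt{\frac{k!}{(k-j)!}}\;\beta\,|P\theta|^{k-j}d^{-(k-j)/4}.$$
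By (6), $A\ge c\beta d^{-(k-j)/4}$. The sum differs from $\langle u,\theta\rangle^j$ by at most $j\max_i|\theta_i|\cdot|\theta_{\le r}|^{j-1}$, which is $o(|\theta_{\le r}|^j)$, again by (6).

Take a $1/8$-net of the unit sphere of $\mathbb R^r$ with at most $17^r$ points. At each point, estimate $\mathbb EF_u$ by the median of $Cr$ group averages. With $N$ users, all errors are $\widetilde O(\sqrt{r/N})$ with probability at least $0.99$.

For the stated $N$, every estimate is therefore within $2^{-j-2}A|\theta_{\le r}|^j$ of $A\langle u,\theta\rangle^j$. Some net point has $\langle u,\theta\rangle\ge\frac78|\theta_{\le r}|$. It follows that the point with the largest absolute estimate is $r$-good. ∎

### 3.3 The protocol

If $k=1$, call Refine once with $U=1$, $r=d$ and $\gamma=\alpha$. Now let $k\ge2$. All calls to Refine use $\gamma=1/2$ unless stated otherwise.

**Stage 1: find an $r$-good vector with $r\ge b_\star/2$.** There are three cases.

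- *$b>\sqrt d$.* Call Search with $j=k$. This takes $\widetilde O(d^k/b^{k-1})$ users.
- *$b\le\sqrt d$ and $k$ is odd.* Call Refine with $r=\lceil\sqrt d\rceil$ and $U=d^{-(k-1)/4}I_d^{\otimes(k-1)/2}$. Here $s^2=d^{-(k-1)/2}$, so this takes $\widetilde O(d^{k/2+1}/b)$ users.
- *$b\le\sqrt d$ and $k$ is even.* If $b<\log^2d$, start from $e_1$, which is $1$-good. Otherwise start from Search with $j=2$. Given an $r$-good vector $u$, call Refine on $2r$ coordinates with $U=d^{-(k-2)/4}I_d^{\otimes(k-2)/2}\otimes u$ and $s^2=crd^{-k/2}$. Repeat until $r\ge\sqrt d$. Each call takes $\widetilde O(d^{k/2+1}/b)$ users.

**Stage 2: double $r$.** Given an $r$-good vector $u$, call Refine on $\min\{2r,d\}$ coordinates with $U=u^{\otimes(k-1)}$ and $s^2=(cr/d)^{k-1}$. This takes $\widetilde O(d^kr^{2-k}/b)\le\widetilde O(n_k)$ users. Repeat until $r=d$.

**Stage 3: estimate.** Call Refine once more with $U=u^{\otimes(k-1)}$, $r=d$ and $\gamma=\alpha$. Now $s$ is a constant, so this takes $\widetilde O(d^2/(b\alpha^2))$ users.

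There are at most $2\log d$ calls to Refine and at most one to Search. Including the failure of (6), the total failure probability is at most $0.08$. This proves Theorem 3. ∎

## 4 Additional discussions

### 4.1 Non-interactive protocols

A protocol is non-interactive if its channels depend only on the public randomness.

**Theorem 4.** *For $k\ge2$, non-interactive protocols need $\widetilde\Omega(n_k\,d/b_\star)$ users.*

*Proof.* If $b_\star>c^2d/\log^8d$, this follows from $n\ge d/7$. Otherwise, take $\rho^2=b_\star/d$ and use the surrogate (4). The sets $E_\omega$ are now fixed in advance, so for $n\le d^{k+4}$ the two transcripts agree except with probability $3ne^{-2K}+n\delta=o(1)$.

By (F2) and (F3), reaching correlation $1/2$ requires $I(\theta;\tilde\Pi)\ge cd$. Lemma 1 then gives $n\ge cd^2/J$, which by (5) is the claim. ∎

### 4.2 Fully interactive protocols

In a blackboard protocol, users write one bit at a time and may speak repeatedly. The transcript so far determines the next speaker.

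**Theorem 5.** *Let $k\ge2$. A blackboard protocol in which each user writes at most $b$ bits needs*
$$n\ge\frac{c\,d^{k/2+1}}{(b+\log d)^{8k+1}}$$
*users to meet the requirement of Definition 2.*

The proof is in Appendix C. By Theorem 3, the bound is tight up to logarithmic factors whenever $b$ is polylogarithmic in $d$.

### 4.3 Detection, estimation and statistical queries

For even $k$, reports of $d^{-k/4}\mathcal T(y)\langle I_d^{\otimes k/2},\mathbf H_k(x)\rangle$ from $\widetilde O(d^{k/2})$ one-bit users distinguish $P_\theta$ from $P_0$. Estimation needs about $d$ times as many users. The gap between detection and estimation contemplated in [DPLB24] is therefore present for one-bit protocols.

The lower bound also applies to statistical queries. A query with values in $[-1,1]$ can be answered to tolerance $\tau$ by $\widetilde O(\tau^{-2})$ one-bit users. Hence, for every $k\ge2$, an SQ learner with tolerances $\tau_1,\tau_2,\dots$ must have $\sum_i\tau_i^{-2}=\widetilde\Omega(d^{k/2+1})$.

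### 4.4 Open questions

We have not determined whether full interaction helps when $b$ is polynomial in $d$, or when private users may send arbitrarily many messages. The case of many samples per user also remains open. Finally, Search takes time exponential in $b$ as stated. Some inefficiency is expected once $n_k$ falls below the conjectured computational threshold $d^{k/2}$.

## Appendix A. Auxiliary lemmas

**(F1) Gaussian hypercontractivity** [O'D14, Chapter 11]. A polynomial $f$ of degree at most $\ell$ in standard Gaussian variables satisfies $\|f\|_q\le(q-1)^{\ell/2}\|f\|_2$ for $q\ge2$. If $\xi,\xi'$ are standard Gaussian vectors with correlation $\pm\lambda$, where $0\le\lambda\le1$, then $\mathbb Ef(\xi)g(\xi')\le\|f\|_{1+\lambda}\|g\|_{1+\lambda}$ for all $f,g\ge0$.

**(F2) The sphere** [Led01]. Let $d\ge4$.

- For positive Lipschitz $f$, $\mathrm{Ent}_\pi(f)\le\frac1d\int|\nabla f|^2/f\,d\pi$. Here $\mathrm{Ent}_\pi(f)=\int f\log\big(f/\!\int f\,d\pi\big)\,d\pi$.
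- If $\pi(G)\ge1/2$, then $\pi(\mathrm{dist}(\cdot,G)>t)\le2e^{-dt^2/4}$.
- For unit $u$, $\pi(|\langle u,\cdot\rangle|\ge t)\le2e^{-dt^2/2}$.

**(F3) Fano's inequality.** If an event determined by $(X,X')$ has probability at most $e^{-t}$ under the product of the marginals, then its probability is at most $(I(X;X')+1)/t$. This is the data-processing inequality applied to the indicator of the event.

## Appendix B. Deferred proofs in Section 2

### B.1 Proof of Lemma 3

Let $x,x'$ be conditionally independent copies of the input given $M$, and define
$$R=\big||x|^2-d\big|+\big||x'|^2-d\big|+2|\langle x,x'\rangle| .$$

**The two copies are nearly orthogonal.** We claim that, for $t\ge1$,
$$\|R\|_t\le C\big(a+\sqrt{td}+t\big).\tag{8}$$
For $0<\lambda<1$, the density of a $\pm\lambda$-correlated Gaussian pair relative to an independent pair is
$$\mathcal M_\pm(x,x')=(1-\lambda^2)^{-d/2}\exp\left(\frac{\pm2\lambda\langle x,x'\rangle-\lambda^2(|x|^2+|x'|^2)}{2(1-\lambda^2)}\right).$$
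The pair $(x,x')$ has density $\sum_mQ(m\mid x)Q(m\mid x')/p(m)$ relative to an independent pair. By (F1), the bound $Q(m\mid\cdot)\le c_m$, and Jensen's inequality,
$$\mathbb E\,\mathcal M_\pm(x,x')\le\sum_m\frac{\|Q(m\mid\cdot)\|_{1+\lambda}^2}{p(m)}\le\sum_mp(m)\Big(\frac{c_m}{p(m)}\Big)^{2\lambda/(1+\lambda)}\le e^{2\lambda a}.$$
By Markov's inequality, except with probability $2e^{-t}$,
$$|\langle x,x'\rangle|\le2a+\frac t\lambda+\frac\lambda2\big(|x|^2+|x'|^2\big).$$
Take $\lambda=\min\{1/2,\sqrt{t/d}\}$. Both $|x|^2$ and $|x'|^2$ are $\chi^2_d$ variables, so each is within $C(\sqrt{td}+t)$ of $d$ except with probability $2e^{-t}$. Integrating these tail bounds gives (8).

**A kernel bound.** Let $\xi\sim N(0,I_d)$, and put $\Phi_i(x,x')=\mathbb E_\xi[W_i(\xi,x)W_i(\xi,x')]$. By the definition of the Wick powers, $\Phi_i/i!$ is the coefficient of $s^it^i$ in
$$\mathbb E_\xi\,e^{\langle\xi,sx+tx'\rangle-\sigma|\xi|^2/2}=(1+\sigma)^{-d/2}\exp\left(\frac{s^2|x|^2+t^2|x'|^2+2st\langle x,x'\rangle}{2(1+\sigma)}\right),$$
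where $\sigma=s^2+t^2$.

Let $s,t$ be complex with $|s|^2=|t|^2=\tau\le1/4$. Then $|\sigma|\le1/2$, so $|\frac\sigma{1+\sigma}-\log(1+\sigma)|\le2|\sigma|^2$. The right side therefore has modulus at most $\exp(4d\tau^2+\tau R)$. Cauchy's estimate with $\tau=i/(R+4\sqrt{id})$ gives
$$|\Phi_i(x,x')|\le i!\,\tau^{-i}e^{5i/4}\le\big(4R+16\sqrt{id}\big)^i.$$
By (8) with $t=iq/2$, and since $i\le d$,
$$\|\Phi_i(x,x')\|_{q/2}\le\big(Cq(a+\sqrt{id})\big)^i.\tag{9}$$

**Conclusion.** For fixed $m$, the function $D(u)=\mathbb E[W_i(u,x)\mid M=m]$ is a homogeneous polynomial of degree $i$. Polar decomposition of $\xi$, followed by (F1), gives
$$\|D\|_{L^q(\pi)}\le d^{-i/2}\|D(\xi)\|_q\le(q/d)^{i/2}\|D(\xi)\|_2=(q/d)^{i/2}\,\mathbb E[\Phi_i(x,x')\mid M=m]^{1/2}.$$
Take the $L^q$ norm over $M$, and apply Jensen's inequality and (9). ∎

### B.2 The expansion and its tail

Let $\psi_m=Q(m\mid\cdot)/p(m)$. On the event $M=m$, we have $D_\ell(\theta)=\langle A_{\ell,m},\theta^{\otimes\ell}\rangle$, where $A_{\ell,m}=\mathbb E_0[\psi_m\zeta_\ell\mathbf H_\ell]$. Since $\|\zeta_\ell\|_2\le1$, Cauchy–Schwarz gives
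$$|A_{\ell,m}|^2\le\|\psi_m\|_2^2\le c_m/p(m).$$
Put
$$\mu_\ell=\big|\mathbb E_\pi\theta^{\otimes2\ell}\big|^2=\mathbb E_\pi\theta_1^{2\ell}=\prod_{i=0}^{\ell-1}\frac{2i+1}{2i+d}.$$
Every tensor $A$ satisfies $\mathbb E_\pi\langle A,\theta^{\otimes\ell}\rangle^2\le|A|^2\mu_\ell^{1/2}$. Hence $\|D_\ell\|_{L^2(\pi\otimes p)}\le e^{b/2}\mu_\ell^{1/4}$.

For $d\ge33$, comparison with a telescoping product gives $\mu_\ell\le C\ell^{-16}$. For $\ell\ge\lceil K\rceil$ we also have $\mu_\ell\le\mu_{\lceil K\rceil}\le(4\rho^2)^K$. Taking the geometric mean of these two bounds,
$$\sum_{\ell>\lceil K\rceil}\|D_\ell\|_{L^2(\pi\otimes p)}\le Ce^{b/2}(4\rho^2)^{K/8}.$$
This proves (1), since $b\le K$ and $\rho\le c$.

It remains to identify the sum of the series. This needs care, because $P_\theta$ may be singular with respect to $P_0$.

The mixture $\bar P=\int P_\theta\,d\pi$ is absolutely continuous with respect to $P_0$. Indeed, under $\bar P$ and given $y$, the vector $x$ is rotation invariant, and $|x|^2$ is $Z^2$ plus an independent $\chi^2_{d-1}$ variable. In particular, a message with $p(m)=0$ has probability zero for almost every $\theta$.

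For $0<\lambda<1$, let $\psi_m^\lambda(x,y)=\mathbb E_\xi\,\psi_m(\lambda x+\sqrt{1-\lambda^2}\,\xi,\,y)$. By Mehler's formula, the perturbed sample has density $\sum_\ell\lambda^\ell\zeta_\ell(y)h_\ell(\langle\theta,x\rangle)$ relative to $P_0$, and this series converges in $L^2(P_0)$. Hence, for the message $m$,
$$\mathbb E_\theta\psi_m^\lambda=1+\sum_{\ell\ge k}\lambda^\ell D_\ell(\theta).$$
As $\lambda\uparrow1$, the right side converges in $L^2(\pi)$ by the summable bound above. The functions $\psi_m^\lambda$ are uniformly bounded and converge to $\psi_m$ in $P_0$-measure, and therefore in $L^1(\bar P)$. So the left side converges to $L_m(\theta)$ in $L^1(\pi)$. ∎

## Appendix C. Deferred proofs in Section 4

*Proof of Theorem 5.* Set $q=8(b+(k+5)\log d)$, $\rho=d^{-1/4}$ and $K=\sqrt d$. If $q^4\rho>c$, the claim follows from $n\ge d/7$. Assume otherwise, and suppose that $n$ is below the stated bound. Fix the public randomness.

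For a history $\omega$, let $g_{\omega,i}(x,y)$ be the probability that user $i$, holding $(x,y)$, writes its bits as they appear in $\omega$. The history has probability $\prod_i\mathbb E_\theta g_{\omega,i}$. If user $i$ speaks next, the bit $\sigma$ therefore has conditional probability
$$\mathbb E_\theta g_{\omega\sigma,i}\big/\mathbb E_\theta g_{\omega,i}.$$
Modify the protocol so that it aborts as soon as $\mathbb E_0g_{\omega,i}<e^{-q/4}$ for some $i$.

**The surrogate.** At a history $\omega$ that has not aborted, apply Lemma 2 to the two-bit channel with output probabilities $(g_{\omega0,i},\,g_{\omega1,i},\,1-g_{\omega,i})$. Define $f_0,f_1$ and $E_\omega$ as in Section 2.4, and let $p_\sigma=\mathbb E_0g_{\omega\sigma,i}$. For $\theta\notin E_\omega$ we have $\|L_M-1\|_2\le1$, and hence
$$\mathbb E_\theta g_{\omega\sigma,i}\le2\sqrt{p_\sigma}.\tag{10}$$

If $p_\sigma\ge e^{-q}$, the value of any function at $\sigma$ is at most $e$ times its $L^q(p)$ norm. In that case Lemma 2 gives $|\nabla f_\sigma|\le Cq^{4k}\rho^{k-1}$ almost everywhere. Outside $E_\omega$, it also gives $|\Delta_\sigma|\le1/2$ and $|L_\sigma-f_\sigma|\le e^{q/2-K}\le e^{-q}$.

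We distinguish two cases.

- If both $p_\sigma\ge e^{-q}$, the surrogate writes $\sigma$ with probability proportional to $p_\sigma f_\sigma(\theta)$.
- If some $p_\sigma<e^{-q}$, the surrogate always writes the other bit. That bit has null probability at least $e^{-q/4}/2$. So, by (10), the omitted bit has true conditional probability at most $Ce^{-q/4}$ outside $E_\omega$.

Lemma 1 now applies with $T=nb$, $J=Cq^{8k}d^{-(k-1)/2}$ and $\delta=Ce^{-q/4}$. Our assumption on $n$ gives $TJ/d\le K/100$. As in Section 2.4, with probability at least $9/10$ the modified protocol meets no set $E_\omega$ containing $\theta$ and ends with correlation $o(1)$.

**Aborts are rare.** Fix $\theta$, a user $i$, and the samples and coins of all other users. A compatible history that ends with a bit of user $i$ is determined by that user's bits, so there are at most $2^{b+1}$ such histories. If one of them, $\omega\sigma$, causes an abort and $\theta\notin E_\omega$, then by (10) it is reached with probability at most $2e^{-q/8}$. The total probability of such aborts is at most $n2^{b+2}e^{-q/8}=o(1)$.

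The original protocol therefore succeeds with probability at most $1/10+o(1)$. ∎
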